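\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\fR}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\mathsf T_\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Cost of 1-Bit Batched Feedback in Linear Bandits\\ Scales with the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic linear bandit with $N$ arms in $\R^d$, in which a memoryless agent returns one bit after every $B$ pulls. The known lower bound charges regret $B\log N$ for this constraint. A known algorithm attains it for long batches, but has to describe every arm to the agent. We prove that essentially nothing less suffices. Suppose that $N$ exceeds a suitable power of $dB$, and that each quantizer is specified by at most $N^{1-\epsilon}$ bits, or comes from a class of that VC dimension. Then the regret is $\Omega(\min\{T,dB\})$, as if the action set were infinite. A threshold algorithm with $O(\log T)$-bit quantizers matches this, so the minimax regret is $\widetilde\Theta(\min\{T,\,dB+\sqrt{dT\log N}\})$. The same rate is minimax optimal for \emph{arbitrary} quantizers whenever $B\le\log^2N$. For arbitrary quantizers and explicit action sets of polynomial size, a second argument shows that regret stays linear for $\widetilde\Omega(d\sqrt B)$ pulls when $B\le d^{1-\epsilon}$. As a consequence, lengthening the batches, and so receiving fewer bits, can reduce the minimax regret by a polynomial factor.
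\end{abstract}

\section{Introduction}

A learner that runs a linear bandit over a narrow uplink can spend its bits in two ways. It can have the agent describe the unknown parameter, which takes about $d$ bits, or name the best arm, which takes $L=\log N$ bits. When one bit arrives every $B$ pulls, these plans cost regret of order $dB$ and $BL$. The second plan is cheaper, but it asks more of the agent, which must recognize the best arm without remembering earlier rewards.

This model was introduced in \cite{src}. For $d\le N\le e^d$, that paper proves the lower bound
\begin{equation}\label{eq:oldlb}
\widetilde\Omega\big(\min\{T,\ BL+\sqrt{dTL}\}\big)
\end{equation}
and the two upper bounds
\begin{equation}\label{eq:oldub}
\widetilde O\big(dB+d\sqrt T\big),\qquad
\widetilde O\big(\min\{dBL,\ BL+d^{3/2}L^{5/2}\sqrt B\}+\sqrt{dTL}\big).
\end{equation}
It leaves two questions open.
\begin{itemize}[leftmargin=5ex]
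\item The term $BL$ in \eqref{eq:oldub} comes from a tournament in which the learner sends all surviving arms to the agent. What can be achieved when the downlink is limited as well?
\item With an unlimited downlink, what is the minimax regret where \eqref{eq:oldlb} and \eqref{eq:oldub} differ? This includes short batches with $N=\exp(d^\alpha)$, and short horizons with $N=\mathrm{poly}(d)$.
\end{itemize}
We answer the first question for every horizon, provided that $N$ exceeds a power of $dB$. Until the agent can be told nearly the whole action set, no quantizer improves on a scalar threshold by more than logarithmic factors, and the cost is $dB$. We answer the second question in two broad regimes. In both, \eqref{eq:oldlb} can be too small by a polynomial factor.

Section~\ref{sec:setup} fixes the model, Section~\ref{sec:results} states the results and explains the lower bounds, and Section~\ref{sec:alg} gives the algorithm. All proofs are in the appendix.

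\subsection{Related Work}

{\bf Bandits with Limited Communication.} Quantization in every round is studied in \cite{hanna,mitra}, and total uplink and downlink budgets for agents with memory in \cite{salgia}. Huang et al.\ \cite{huang} show that near-minimax regret with $K$ independent arms requires acquiring $\Omega(K)$ bits, because the learner must find out which arms are cheap to explore. Our bounds have a different cause: they apply already to finding one good arm, even if exploration is free.

{\bf Distributed Estimation.} Lower bounds for hide-and-seek and mean estimation problems \cite{shamir,braverman,barnes} use the independence of the machines' data given the hypothesis. Our instances contain a random perturbation that all batches share. We use it because averaging within a batch removes independent noise. The observation that one bit of a Gaussian sample has bounded Fisher information \cite{barnes} is an ingredient of Theorem~\ref{thm:poly}.

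{\bf Asymmetric Communication Complexity.} Statements of the form ``one party sends much, or the other does'' go back to \cite{mnsw}. The closest precedent for Theorem~\ref{thm:vc} is due to Andoni, Indyk and P\u{a}tra\c{s}cu \cite{aip}: for $(1+\gamma)$-approximate nearest neighbors among $N$ points, the querier sends $\Omega(\gamma^{-2}\log N)$ bits or the database sends $N^{1-\epsilon}$ bits. Planting a noisy copy of a random point and applying hypercontractivity is also standard in that area \cite{ptw}. Here the protocol additionally accesses the points by pulling them, and in Theorems~\ref{thm:all} and~\ref{thm:poly} the party that holds the points may send arbitrarily much.

\subsection{Contributions}

\begin{itemize}[leftmargin=5ex]
\item We prove an $\Omega(\min\{T,dB\})$ lower bound for every quantizer class of VC dimension at most $N^{1-\epsilon}$. The exponent $1$ cannot be increased.
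\item We extend this bound to arbitrary quantizers when $B\le L^2$, losing one logarithmic factor.
\item We give an algorithm with regret $\widetilde O(dB+\sqrt{dTL})$ under finite-variance noise, matching both bounds.
\item For polynomial-size action sets and short horizons, we show that the tournament of \cite{src} is optimal up to a factor $d^{\epsilon}$, and that the minimax regret is not monotone in $B$.
\end{itemize}

\section{Problem Setup}\label{sec:setup}

We use the model of \cite{src}. The learner knows a finite set $\cA\subset\R^d$. Pulling $A_t\in\cA$ yields $Y_t=\ip{A_t}{\theta}+\xi_t$, where the $\xi_t$ are i.i.d.\ with mean zero and variance at most $1$. The parameter is \emph{valid}, meaning that $|\ip a\theta|\le1$ for all $a\in\cA$. Time is divided into batches of $B\le T$ pulls, the last possibly shorter. In batch $i$:
\begin{enumerate}[leftmargin=5ex]
\item Using the earlier bits and its own randomness, the learner picks $B$ arms and a Borel map $Q_i:\R^B\to\{0,1\}$.
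\item The agent applies $Q_i$ to the $B$ rewards and returns the resulting bit $Z_i$.
\end{enumerate}
The regret is $R_T=\sum_{t\le T}\big(\max_{a\in\cA}\ip a\theta-\ip{A_t}\theta\big)$.

To describe what the agent can be asked to do, we fix a \emph{quantizer class} $\cQ$. It assigns a nonempty family $\cQ(\mathbf a)$ of quantizers to each sequence $\mathbf a\in(\R^d)^B$, and a batch that pulls $\mathbf a$ must use a member of $\cQ(\mathbf a)$. Thus the agent knows the feature vectors of the arms it pulls at no charge. The VC dimension of $\cQ$ is the supremum of the VC dimensions of these families. Define
\[
\fR(\cQ)=\sup_{|\cA|\le N}\ \inf_{\text{learners using }\cQ}\ \sup_{\theta\text{ valid, noise law}}\E[R_T].
\]
We write $\fR$ when all quantizers are allowed. This is the minimax regret in the model of \cite{src}, and $\fR(\cQ)\ge\fR$ for every $\cQ$.

\begin{remark}[Downlink budgets]
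If the quantizer is selected by a $D$-bit message, the VC dimension is at most $D$. Classes with real parameters, such as polynomial threshold functions and ReLU networks, are covered too. The class is fixed before the action set, while the learner's choices within it may depend on $\cA$ arbitrarily. An agent that is preloaded with all of $\cA$ falls under $\fR$.
\end{remark}

Throughout, $\max\{d,16\}\le N\le e^d$; larger sets are settled in \cite{src}. Logarithms are natural, $L=\log N$, and $c,C$ denote positive absolute constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(dT)$, but not of $L$. Besides \eqref{eq:oldlb} and \eqref{eq:oldub}, we use two results of \cite{src}:
\begin{equation}\label{eq:known}
\fR\ge c\min\{T,BL\},\qquad\text{and}\qquad
\fR=\widetilde O\big(B+T\sqrt{d/B}\big)\ \text{ if }N=\mathrm{poly}(d).
\end{equation}
The first is its communication-based lower bound. The second is obtained by committing to its ``safe arm'', and is trivial when $B=\widetilde O(d)$.

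\section{Main Results}\label{sec:results}

\subsection{Regret Lower Bounds}

\begin{theorem}[Bounded Downlink]\label{thm:vc}
Let $\epsilon\in(0,1)$ and $N\ge(2dB)^{C/\epsilon}$. Every class $\cQ$ of VC dimension at most $N^{1-\epsilon}$ satisfies
\[
\fR(\cQ)\ge c\min\{T,\epsilon dB\}.
\]
\end{theorem}

The hard action set is a random subset of the cube, and $\theta$ is proportional to a sign vector with correlation about $\sqrt{L/d}$ with one hidden arm. This weak correlation already makes that arm optimal by a constant gap. By hypercontractivity, the likelihood of a transcript of $\epsilon d$ bits depends only mildly on a fresh random arm. The quantizers along a transcript are too simple to treat the actual arms differently from fresh ones. We conclude that, with constant probability, the optimal arm is never even pulled.

\begin{remark}[Sharpness]
The tournament rules of \cite{src} are Boolean combinations of $\mathrm{poly}(N,B)$ inequalities that are linear in at most $NB^2$ real parameters. They therefore lie in a class of VC dimension $N\,\mathrm{poly}(d,B)$. Take $B=d^4$, $T=dB$, and $N$ a large power of $d$. By \eqref{eq:oldub}, VC dimension $N^{1+\epsilon}$ permits regret $\widetilde O(T/d)$. By Theorem~\ref{thm:vc}, VC dimension $N^{1-\epsilon}$ forces regret $\Omega(T)$.
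\end{remark}

The next two theorems put no restriction on the quantizers.

\begin{theorem}[Arbitrary Quantizers]\label{thm:all}
Let $\Lambda=\log(2dB)$ and $T_0=\min\{T,dB\}$. If $L\ge C\Lambda^2$, then
\[
\fR\ge c\min\Big\{T_0,\ \frac{L\sqrt{dT_0}}{\Lambda}\Big\}.
\]
In particular, $\fR\ge c\min\{T,dB\}/\Lambda$ if also $B\le L^2$.
\end{theorem}

In the same instance, a typical arm has mean of order $L^{-1/2}$, so the mean vector of a typical batch has squared norm about $B/L$. On a ball of this size, Gaussian noise makes every quantizer act like a polynomial of degree about $B/L$. When $B\ll L^2$, such a polynomial has far fewer than $N$ coefficients. The difficulty is that an adaptive learner can select arms with atypically large means. We handle this by moving the center of the ball with perceptron updates \cite{novikoff}. Each update reduces the squared distance to the parameter by more than its own description length can explain, so all updates together take only a constant number of bits per batch, plus a logarithmic term.

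\begin{theorem}[Polynomial-Size Action Sets]\label{thm:poly}
For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all sufficiently large $d$ and all $N\ge d^{7/\epsilon}$,
\[
\fR\ge c_\epsilon\min\Big\{T,\ T\sqrt{\frac{d^{1-\epsilon}}B},\ \frac{d\sqrt B}{\log d}\Big\}.
\]
The bound holds on an explicit action set, a normalized dual BCH code.
\end{theorem}

Here there are too few arms for a union bound over quantizers. Instead, we note that a batch can measure only a few directions precisely. We split the hidden arm, in a way that depends on the whole transcript, into its component in those directions and the rest. The first part is masked by the shared perturbation of $\theta$, and the second by the reward noise.

\subsection{Regret Upper Bound and Minimax Rates}

Let $\bar Y$ be the average reward of a batch. Let $\cQ_{\rm thr}$ consist of the maps $\one\{\bar Y\ge j/T\}$ with $j$ an integer and $|j|\le2T^2$. This class has VC dimension $1$, and $O(\log T)$ bits specify a member.

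\begin{theorem}[Threshold Quantizers]\label{thm:upper}
The algorithm of Section~\ref{sec:alg} pulls a single arm in each batch, uses $\cQ_{\rm thr}$, and satisfies
$\E[R_T]=\widetilde O\big(dB+\sqrt{dTL}\big)$ on every action set of size at most $N$.
\end{theorem}

\begin{corollary}[Minimax Rates]\label{cor:rates}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=5ex]
\item If $N\ge(2dB)^{C/\epsilon}$, and $\cQ\supseteq\cQ_{\rm thr}$ has VC dimension at most $N^{1-\epsilon}$, then
\[
\fR(\cQ)=\widetilde\Theta\big(\min\{T,\ dB+\sqrt{dT\log N}\}\big).
\]
\item If $B\le\log^2N$, then $\fR$ has this same order.
\item If $d^{7/\epsilon}\le N\le\mathrm{poly}(d)$ and $T\le d\sqrt B+B\sqrt d$, then $\fR$ lies between $\widetilde\Omega(d^{-\epsilon}U)$ and $\widetilde O(U)$, where $U=\min\{T,\,B+T\sqrt{d/B}\}$.
\end{enumerate}
\end{corollary}

For example, let $L=d^{2/3}$, $B=d^{4/3}$ and $T=d^{7/3}$. Then \eqref{eq:oldlb} has order $d^2$, while part (b) gives $d^{7/3}$.

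\begin{corollary}[Fewer Bits Can Give Less Regret]\label{cor:mono}
Let $N=d^{70}$ and $T=\lceil d^{1.45}\rceil$. Then $\fR=\widetilde\Theta(d^{1.45})$ for $B=\lfloor d^{0.9}\rfloor$, and $\fR=\widetilde\Theta(d^{1.3})$ for $B=\lfloor d^{1.3}\rfloor$.
\end{corollary}

An agent with memory can merge short batches into long ones. Corollary~\ref{cor:mono} therefore also separates agents with and without memory by a polynomial factor, at the same bit rate.

\subsection{Discussion and Open Problems}

We do not determine $\fR$ in every regime. With arbitrary quantizers and $B\gg L^2$, a gap remains at intermediate horizons. For sets of large polynomial size, we conjecture that the term $\min\{dB,d^{3/2}\sqrt B\}$ in \eqref{eq:oldub} is necessary once $T\ge dB$. Heuristically, a batch in this regime acts as an arbitrary gate that reads many coordinates of $\theta$, and lower bounds against such gates are known to be difficult \cite{hrubes}. Our hard parameters satisfy the bounded-reward assumption of \cite{src}, but may have Euclidean norm larger than $1$. We do not address the rates under an additional norm constraint.

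\section{Proposed Algorithm}\label{sec:alg}

The algorithm follows the localize-then-refine form of phased elimination in \cite{src}. There, every block of the median-of-means estimator visits every arm of the design, which costs $dBL$ pulls. We localize each arm once per epoch, and let each refinement batch pull a \emph{random} arm of the design. A block may then consist of a single batch.

\subsection{Two 1-Bit Subroutines}

Write $\mu_a=\ip a\theta$.

{\bf Localization.} Run binary search on the multiples of $1/T$ in $[-1,1]$. Decide each comparison by a majority vote over $O(\log T)$ batches of arm $a$. Let $c_a$ be the left endpoint of the final interval.

{\bf Refinement.} Let $H=\sum_{j\le T^2}1/j$. Draw $j\in[T^2]$ with probability $1/(jH)$, and draw a uniform sign $s$. Pull $a$ for one batch, and set
\[
W=\frac{2sjH}{T}\,\one\{sX\ge j\},\qquad X=\lfloor T(\bar Y-c_a)\rfloor.
\]
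The indicator is a member of $\cQ_{\rm thr}$ or its complement, so the learner can compute $W$.

\subsection{Phased Elimination}

Start with all arms active. In epoch $h=1,2,\dots$, until time runs out:
\begin{enumerate}[label=(\arabic*),leftmargin=5ex]
\item Find a distribution $\pi$ on $\widetilde O(d)$ active arms such that $G=\sum_a\pi(a)aa^\top$ satisfies $b^\top G^{-1}b\le2d$ for all active $b$. Such designs exist \cite{todd,lsw}; the inverse is taken on the span of the active arms.
\item Localize every arm in the support of $\pi$.
\item Run $k=\lceil8\log(NT^3)\rceil$ blocks of $\lceil400dH4^h/B\rceil$ batches each. In each batch draw $a\sim\pi$, obtain $W$, and compute, for every active $b$,
\[
U_b=b^\top G^{-1}\Big(Wa+\sum_{a'}\pi(a')c_{a'}a'\Big).
\]
\item Let $\hat\mu_b$ be the median of the $k$ block averages of $U_b$. Discard $b$ if $\hat\mu_b<\max_{b'}\hat\mu_{b'}-2w_h$, where $w_h=2^{-h}+8\sqrt{2d}/T$.
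\end{enumerate}

\section{Conclusion}

Naming the best arm takes $\log N$ bits, but extracting that name from memoryless agents can take order $d$ bits. We have shown that it does for large action sets whenever the quantizers are substantially simpler than the action set, and for all quantizers when $B\le\log^2N$. In both cases scalar thresholds are minimax optimal up to logarithmic factors. The main remaining case is that of arbitrary quantizers with longer batches and intermediate horizons.

\begin{thebibliography}{99}\small
\bibitem{src} Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.
\bibitem{aip} A.~Andoni, P.~Indyk, and M.~P\u{a}tra\c{s}cu. On the optimality of the dimensionality reduction method. \emph{FOCS}, 2006.
\bibitem{barnes} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
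\bibitem{braverman} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{hanna} O.~Hanna, L.~Yang, and C.~Fragouli. Solving multi-arm bandit using a few bits of communication. \emph{AISTATS}, 2022.
\bibitem{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 1995.
\bibitem{hrubes} P.~Hrube\v{s} and A.~Rao. Circuits with medium fan-in. \emph{CCC}, 2015.
\bibitem{huang} R.~Huang, Z.~Lyu, X.~Zhu, and Z.~Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
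\bibitem{lw} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem{ms} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{mnsw} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{JCSS}, 1998.
\bibitem{mitra} A.~Mitra, H.~Hassani, and G.~J. Pappas. Linear stochastic bandits over a bit-constrained channel. \emph{L4DC}, 2023.
\bibitem{novikoff} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{ptw} R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.
\bibitem{salgia} S.~Salgia and Q.~Zhao. Distributed linear bandits under communication constraints. \emph{ICML}, 2023.
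\bibitem{shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, 2014.
\bibitem{todd} M.~J. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.
\end{thebibliography}

\appendix

\section{Standard Inequalities}

For $g\in\{\pm1\}^d$ and $\rho\in[0,1]$, a \emph{$\rho$-noisy copy} of $g$ flips each coordinate independently with probability $(1-\rho)/2$. Let $\Tr h(g)$ be the expectation of $h$ at such a copy. We use the following facts.
\begin{enumerate}[label=(I\arabic*),leftmargin=7ex]
\item \emph{Hypercontractivity} \cite[Chapters 9 and 11]{odonnell}. Under the uniform measure on the cube, $\|\Tr h\|_2\le\|h\|_{1+\rho^2}$. A polynomial $P$ of degree at most $j$ in independent uniform signs, or in independent standard Gaussians, satisfies $\|P\|_s\le(s-1)^{j/2}\|P\|_2$ for $s\ge2$.
\item \emph{Lower tail.} If $\ell_1,\dots,\ell_K$ are independent and nonnegative, with mean $1$ and second moment at most $v$, then $\P(\sum_j\ell_j\le K-u)\le e^{-u^2/(2Kv)}$ for $u\ge0$. This is Chernoff's method with $e^{-y}\le1-y+y^2/2$ for $y\ge0$.
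\item \emph{Covering} \cite{haussler}. For any probability measure $\nu$ and $\gamma\in(0,1]$, a class of VC dimension $V$ has a $\gamma$-cover in $L^1(\nu)$ consisting of at most $e(V+1)(2e/\gamma)^V$ of its members.
\end{enumerate}

Our hard instances use standard Gaussian noise. Each proof bounds an average over a prior on $\theta$ for one fixed action set, so it suffices to treat deterministic learners. We study the first $m$ batches, extending the learner arbitrarily if $T<mB$. The protocol is well defined for invalid $\theta$, but we count regret only for valid $\theta$.

\section{Proofs of Theorems~\ref{thm:vc} and~\ref{thm:all}}

\subsection{A General Criterion}

For a quantizer $Q$, let $f_Q(\mu)=\P(Q(\mu+\xi)=1)$, where $\xi\sim\mathcal N(0,I_B)$. We say that $\cQ$ has \emph{local entropy at most $\cE$ at scale $(r,\eta)$} if the following holds. For every $\mathbf a\in(\R^d)^B$ and $y\in\R^B$, there is a list of $\lfloor e^{\cE}\rfloor$ functions $\R^B\to[0,1]$ such that each $f_Q$ with $Q\in\cQ(\mathbf a)$ is within $\eta$ of one of them, uniformly on $\{\mu:\|\mu-y\|_\infty\le r\}$.

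\begin{proposition}\label{prop:main}
Let $m\ge1$ be an integer, $\Delta\in(0,1]$, and $36L\le\lambda^2\le d$. Put
\[
n=mB,\quad M=\log(2^{2m+10}n),\quad v=e^{2\lambda^2M/d},\quad r=\frac{\Delta\sqrt{\log(2n)}}{\lambda},\quad \eta=\frac1{16m}.
\]
Suppose that $\cQ$ has local entropy at most $\cE$ at scale $(r,\eta)$, and that
\begin{equation}\label{eq:cond}
N\ge64v\,(nL+M+m\cE).
\end{equation}
Then $\fR(\cQ)\ge\Delta\min\{T,n\}/24$.
\end{proposition}

\begin{proof}
Fix one list for each pair $(\mathbf a,y)$ before drawing the arms.

\textbf{Part 1: The instance.} Draw $g_1,\dots,g_N$ independently and uniformly from $\{\pm1\}^d$, and let $a_j=g_j/\sqrt d$. Draw $J$ uniformly from $[N]$, and let $x$ be a $\rho$-noisy copy of $g_J$, with $\rho=\lambda/\sqrt d$. Set $\theta=\kappa x$, where $\kappa=\Delta/(2\lambda)$. Define
\[
\mathcal G=\big\{|\ip{a_J}x-\lambda|\le\lambda/3,\ \text{ and }|\ip{a_j}x|\le\lambda/3\text{ for all }j\ne J\big\}.
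\]
Hoeffding's inequality gives $\P(\mathcal G^c)\le2Ne^{-\lambda^2/18}\le2/N$. On $\mathcal G$, the parameter is valid and every arm other than $a_J$ has gap at least $\Delta/6$.

\textbf{Part 2: Centering.} Let $\beta=2\sqrt{\log(2n)}$. Given $x\in\{\pm1\}^d$ and a sequence of pulls $I\in[N]^n$, start from $u=0$ and process the batches in order. While some time $t$ in batch $i$ has $|\ip{a_{I_t}}{x-u}|>\beta$, take the first such $t$, let $s$ be the sign of this inner product, and replace $u$ by $u+s\beta a_{I_t}$. We call $(t,s)$ a \emph{hint}. Each hint decreases $\|x-u\|^2$ by at least $\beta^2$, so the loop ends. At that point, the vectors
\[
\mu_i(x)=(\kappa\ip{a_{I_t}}x)_{t\in\text{batch }i},\qquad
y_i=(\kappa\ip{a_{I_t}}u)_{t\in\text{batch }i}
\]
satisfy
\begin{equation}\label{eq:center}
\|\mu_i(x)-y_i\|_\infty\le\kappa\beta=r.
\end{equation}

Fix the arms, $I$, and a sequence of $k$ hints. These determine all the $y_i$ and the final $u$. If $x$ produces this sequence, then $2\ip xu-\|u\|^2\ge k\beta^2$. For \emph{uniform} $x$ we have $\E e^{\ip xu-\|u\|^2/2}\le1$. By Markov's inequality,
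\begin{equation}\label{eq:hints}
\P_{x\text{ uniform}}(x\text{ produces these }k\text{ hints})\le e^{-k\beta^2/2}=(2n)^{-2k}.
\end{equation}

\textbf{Part 3: A small family of functions.} A \emph{record} $\omega$ consists of a transcript $z\in\{0,1\}^m$ and a sequence of hints. There are at most $2^m(2n)^k$ records with $k$ hints. Let $k_0$ be the least integer with $(2n)^{k_0}\ge2^{m+4}$, and call a record \emph{short} if it has at most $k_0$ hints. The number of short records is at most
\begin{equation}\label{eq:short}
2^{m+1}(2n)^{k_0}\le2^{2m+6}n=e^M/16.
\end{equation}

Take a sequence $I$, a record $\omega$, and $m$ list positions. For batch $i$, let $\phi_i$ be the function at the given position in the list that belongs to the arms of that batch and to $y_i$. Put $\phi_i^1=(\phi_i-\eta)_+$ and $\phi_i^0=(1-\phi_i-\eta)_+$, and define
\begin{equation}\label{eq:h}
h(x)=\one\{x\text{ produces the hints of }\omega\text{ along }I\}\prod_{i=1}^m\phi_i^{z_i}(\mu_i(x)).
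\end{equation}
This function takes values in $[0,1]$. It depends on the action set only through the arms whose indices occur in $I$, as in a sample compression scheme \cite{lw}. With $\omega$ short, there are at most $\exp(nL+M+m\cE)$ choices of $I$, $\omega$ and the positions. Write $\bar h$ for the mean of $h$ under the uniform measure.

\textbf{Part 4: Fixing the action set.} Fix one such choice, and condition on the arms indexed by $I$. Suppose that $\bar h\ge e^{-M}$. The variables $\Tr h(g_j)/\bar h$, for $j\notin I$, are independent and nonnegative with mean $1$. By (I1) and $0\le h\le1$, their second moment is at most
\[
\bar h^{2/(1+\rho^2)-2}\le e^{2\rho^2M}=v.
\]
There are at least $N-n\ge3N/4$ of them. So by (I2),
\begin{equation}\label{eq:transfer}
\frac1N\sum_{j\notin I}\Tr h(g_j)\ge\frac{\bar h}2,
\end{equation}
except with probability $e^{-N/(32v)}$. By \eqref{eq:cond} and a union bound, with probability at least $1-e^{-M}$, inequality \eqref{eq:transfer} holds for all choices with $\omega$ short and $\bar h\ge e^{-M}$.

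Markov's inequality gives $\P(\mathcal G^c\mid g_1,\dots,g_N)\le1/8$, except with probability $16/N$. The arms are distinct, except with probability $N^22^{-d}\le1/N$. Since $N\ge64M>500$, some action set has all three properties. Fix it.

\textbf{Part 5: Applying this to a learner.} A transcript $z$ determines the pulls $I(z)$ and the quantizers $Q_i$. Let $p_z(x)$ be its probability given $x$. For each record $\omega$ with transcript $z$, define $h_\omega$ by \eqref{eq:h}, taking $I=I(z)$ and letting $\phi_i$ be the first list element that approximates $f_{Q_i}$.

For fixed $x$ and $z$, exactly one hint sequence is produced. By \eqref{eq:center}, the factor $\phi_i^{z_i}(\mu_i(x))$ is then at most the conditional probability of the bit $z_i$. Hence
\begin{equation}\label{eq:dom}
\sum_{\omega\text{ with transcript }z}h_\omega(x)\le p_z(x).
\end{equation}
For fixed $x$, both $\phi_i$ and $\mu_i(x)$ depend on $z$ only through $z_1,\dots,z_{i-1}$, and $\phi_i^0+\phi_i^1\ge1-2\eta$. Summing over $z_m,z_{m-1},\dots,z_1$ in turn gives $\sum_\omega h_\omega(x)\ge(1-2\eta)^m\ge7/8$.

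By \eqref{eq:hints}, records that are not short contribute at most $\sum_{k>k_0}2^m(2n)^{-k}\le1/16$ to $\sum_\omega\bar h_\omega$. By \eqref{eq:short}, short records with $\bar h_\omega<e^{-M}$ contribute at most $1/16$. The remaining records contribute at least $3/4$, and each satisfies \eqref{eq:transfer}. With \eqref{eq:dom}, we obtain
\[
\P(a_J\text{ is not pulled in the first }m\text{ batches})
=\sum_z\frac1N\sum_{j\notin I(z)}\Tr p_z(g_j)\ge\frac38.
\]
This event and $\mathcal G$ hold together with probability at least $1/4$. In that case $\theta$ is valid and $R_T\ge\Delta\min\{T,n\}/6$, which proves the proposition.
\end{proof}

\subsection{Two Bounds on Local Entropy}

\begin{lemma}\label{lem:vc}
Let $r,\eta\in(0,1]$. A class of VC dimension $V$ has local entropy at most $C(V+1)B\log(2B/\eta)$ at scale $(r,\eta)$.
\end{lemma}
\begin{proof}
Choose a set $S$ of at most $(3\sqrt B/\eta)^B$ points such that every $\mu$ with $\|\mu-y\|_\infty\le r$ is within Euclidean distance $\eta/2$ of $S$. Let $\nu$ be the uniform mixture of $\mathcal N(\mu,I_B)$ over $\mu\in S$. If $\nu(Q\ne Q')\le\eta/(2|S|)$, then $|f_Q-f_{Q'}|\le\eta/2$ on $S$. Both functions are $\frac12$-Lipschitz by Pinsker's inequality, so $|f_Q-f_{Q'}|\le\eta$ whenever $\|\mu-y\|_\infty\le r$. Now apply (I3).
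\end{proof}

\begin{lemma}\label{lem:hermite}
Let $\eta\in(0,1]$ and $k=\lceil e^2Br^2+2\log(2/\eta)\rceil$. The class of all quantizers has local entropy at most $(4B)^k$ at scale $(r,\eta)$.
\end{lemma}
\begin{proof}
Let $(q_\alpha)$ be the coefficients of $\xi\mapsto Q(y+\xi)$ in the orthonormal Hermite basis, so that $\sum_\alpha q_\alpha^2\le1$. The Hermite generating function gives
\[
f_Q(y+w)=\E\big[Q(y+\xi)e^{\ip w\xi-\|w\|^2/2}\big]=\sum_\alpha q_\alpha\frac{w^\alpha}{\sqrt{\alpha!}},
\qquad\sum_{|\alpha|=j}\frac{w^{2\alpha}}{\alpha!}=\frac{\|w\|^{2j}}{j!}.
\]
Let $\|w\|_\infty\le r$, so that $\|w\|^2\le s:=Br^2$. By Cauchy--Schwarz, the terms of degree above $k$ have a sum of absolute value at most
$(\sum_{j>k}(es/j)^j)^{1/2}\le e^{-k/2}\le\eta/2$.

The other coefficients form a point of the unit ball in dimension at most $(B+1)^k$. Round it to an $(\eta e^{-s/2}/2)$-net. By Cauchy--Schwarz again, this changes the function by at most $\eta/2$. The logarithm of the size of the net is at most
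\[
(B+1)^k\log(1+4e^{s/2}/\eta)\le2k(B+1)^k\le(4B)^k.
\]
Clipping the resulting polynomials to $[0,1]$ gives the list.
\end{proof}

\subsection{Choice of Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
If $L>d/36$, use \eqref{eq:known}. Otherwise take $\lambda^2=36L$, $\Delta=1$ and $m=\lceil\epsilon d/1000\rceil$. The hypothesis on $N$ gives $\epsilon d\ge36\epsilon L\ge36C\log(2dB)$. For large $C$, it follows that $M\le\epsilon d/144$, $v\le N^{\epsilon/2}$ and $r\le1$. By Lemma~\ref{lem:vc},
\[
64v\,(nL+M+m\cE)\le C'(2dB)^2N^{1-\epsilon/2}\le N,
\]
where $C'$ is absolute and the last step uses $N^{\epsilon/2}\ge(2dB)^{C/2}$. Proposition~\ref{prop:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $m=\lfloor T_0/(864B)\rfloor$. If $m<L$, then $T_0=O(BL)$, and \eqref{eq:known} gives $\fR\ge cT_0$. Otherwise $L\le m\le d/864$. Take
\[
\lambda^2=\frac{dL}{24m}\in[36L,d],\qquad
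\Delta=\min\Big\{1,\ \frac{\lambda}{10\Lambda}\sqrt{\frac LB}\Big\}.
\]
Since $m\ge L\ge C\Lambda^2$, we have $M\le3m$, and hence $v\le N^{1/4}$. Also $Br^2\le L/(100\Lambda)$ and $\log(4B)\le2\Lambda$. Lemma~\ref{lem:hermite} therefore gives a bound $\cE$ with
\[
\log\cE\le\frac{2e^2}{100}L+O(\Lambda^2)\le\frac L4.
\]
The right side of \eqref{eq:cond} is at most $64N^{1/4}(d^2B+3d+dN^{1/4})\le N$ for large $C$. Proposition~\ref{prop:main} yields
\[
\fR\ge\frac{\Delta n}{24}\ge c\min\Big\{n,\ \frac{L\sqrt{dn}}\Lambda\Big\},
\]
and $T_0/1728\le n\le T_0$. Finally, $B\le L^2$ implies $L\sqrt{dT_0}\ge\sqrt{dBT_0}\ge T_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}

In this section, $C_j$ and $C_p$ denote constants that depend only on their subscripts. Tensors carry the Frobenius norm $\|\cdot\|_F$.

\subsection{Smoothness of the Log-Likelihood of One Bit}

Let $E\subseteq\R^B$ have positive Lebesgue measure. Define
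\[
F(y)=\P(y+\xi\in E),\qquad\psi=\log F,\qquad\chi=\sqrt{1-\psi}\ge1.
\]

\begin{lemma}\label{lem:deriv}
For every $j\ge1$, $\|\nabla^j\psi\|_F\le C_j\chi^j$. In particular, $\chi$ is Lipschitz with an absolute constant.
\end{lemma}
\begin{proof}
Let $S$ be a symmetric $j$-tensor of unit norm. Differentiating the Gaussian density gives $\ip{\nabla^jF(y)}S=\E[\one\{y+\xi\in E\}P(\xi)]$, where $P$ is a Hermite polynomial of degree $j$ with $\|P\|_2=\sqrt{j!}$. Apply H\"older's inequality and (I1) with $s=2\chi(y)^2$. Since $F(y)^{-1/s}\le\sqrt e$, we obtain $\|\nabla^jF\|_F/F\le C_j\chi^j$.

The tensor $\nabla^j\log F$ is a linear combination, with coefficients depending only on $j$, of index permutations of products $\bigotimes_l(\nabla^{j_l}F/F)$ with $\sum_lj_l=j$. The Frobenius norm is multiplicative under tensor products, which proves the bound. Finally, $\|\nabla\chi\|=\|\nabla\psi\|/(2\chi)\le C_1$.
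\end{proof}

\begin{lemma}\label{lem:taylor}
Let $p\ge2$, and let $w\in\R^B$ be a linear image of a vector of $4p$-wise independent uniform signs. If $\Gamma=\E ww^\top$ has trace at most $1$, then
\[
\E\psi(y+w)-\psi(y)\ge\tfrac12\ip{\nabla^2\psi(y)}\Gamma-C_p\,\chi(y)^{2p}\big(\|\Gamma\|_{\rm op}+(\tr\Gamma)^p\big).
\]
\end{lemma}
\begin{proof}
The moments of $w$ up to order $4p$ are the same as for independent signs. By (I1) and Minkowski's inequality, $\E\|w\|^{2l}\le C_p(\tr\Gamma)^l$ for integers $l\le2p$.

Expand $\psi(y+w)$ to order $2p-1$. By Lemma~\ref{lem:deriv}, the remainder has absolute value at most $C_p\|w\|^{2p}(\chi(y)+\|w\|)^{2p}$. The mean of this bound is at most $C_p\chi(y)^{2p}(\tr\Gamma)^p$. The odd terms have mean zero. For the term of order $2l$ with $2\le l<p$, let $w'$ be an independent copy of $w$. Applying (I1) to the quadratic polynomial $\ip w{w'}$ gives
\[
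\|\E w^{\otimes2l}\|_F^2=\E\ip w{w'}^{2l}\le C_p\big(\E\ip w{w'}^2\big)^l=C_p\|\Gamma\|_F^{2l}.
\]
Since $\tr\Gamma\le1$ and $l\ge2$, we have $\|\Gamma\|_F^l\le\|\Gamma\|_F^2\le\|\Gamma\|_{\rm op}$. Cauchy--Schwarz and Lemma~\ref{lem:deriv} now bound the mean of this term by $C_p\chi(y)^{2p}\|\Gamma\|_{\rm op}$ in absolute value.
\end{proof}

\subsection{The Lower Bound}

\textbf{Part 1: The instance.} By using at least half of the coordinates, we may assume that $d+1$ is a power of two. Let $p=\lceil2/\epsilon\rceil$. Let $\cA$ be the dual of the binary BCH code of length $d$ and designed distance $4p+1$, written with entries $\pm1/\sqrt d$. Its coordinates are $4p$-wise independent. For large $d$ it has $(d+1)^{2p}\le d^{7/\epsilon}$ elements, and by the Carlitz--Uchiyama bound distinct elements satisfy $|\ip a{a'}|\le C_p/\sqrt d\le1/2$; see \cite[Chapters 5 and 9]{ms}. Set
\[
\lambda^2=256\log|\cA|,\qquad\Delta=\min\{1,\sqrt{d^{1-\epsilon}/B}\},\qquad b=B\Delta^2\in[1,d^{1-\epsilon}].
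\]
Draw $a$ uniformly from $\cA$ and, independently, $\zeta\sim\mathcal N(0,I_d)$. Let $x=\zeta+\lambda a$ and $\theta=\Delta x/(2\lambda)$. With probability at least $1-2/|\cA|$, all arms $a'$ satisfy $|\ip{a'}\zeta|\le\lambda/8$. Then $\theta$ is valid, and every arm other than $a$ has gap at least $\Delta/8$.

Let $P_a$ be the law of the first $m$ bits given $a$, and let $P_0$ be their law when $x=\zeta$. We will prove
\begin{equation}\label{eq:kl}
\E_a\,\mathrm{KL}(P_0\|P_a)\le C_p\,\lambda^2m\sqrt b/d.
\end{equation}

\textbf{Part 2: Splitting the hidden arm.} Fix a transcript $z$. Let $X_i$ be the $B\times d$ matrix whose rows are the arms of batch $i$, multiplied by $\Delta/(2\lambda)$. Then $\|X_i\|_F^2=b/(4\lambda^2)$. If some $Q_i^{-1}(z_i)$ is a null set, then $z$ has probability zero for every $x$, and we discard it. Otherwise its probability given $x$ is
\[
p_z(x)=\exp\sum_{i=1}^m\psi_i(X_ix),
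\]
where $\psi_i$ and $\chi_i$ correspond to $E=Q_i^{-1}(z_i)$.

Let $\tau=\sqrt b/\lambda^2$, and let $\Pi_i$ project onto the eigenvectors of $X_i^\top X_i$ with eigenvalue above $\tau$. Its rank is at most $\sqrt b$, and it depends only on $z_1,\dots,z_{i-1}$. Let $\Pi_z$ project onto the sum of the ranges of $\Pi_1,\dots,\Pi_m$. Writing $\Pi^\perp=I-\Pi$, we have
\[
\rank\Pi_z\le m\sqrt b,\qquad\Pi_z^\perp=\Pi_z^\perp\Pi_i^\perp,\qquad
\|X_i\Pi_z^\perp\|_{\rm op}^2\le\|X_i\Pi_i^\perp\|_{\rm op}^2\le\tau.
\]
Absorbing the shift $\lambda\Pi_za$ into the Gaussian density gives
\[
P_a(z)=\E_\zeta\Big[p_z(\zeta+\lambda\Pi_z^\perp a)\,e^{\lambda\ip{\Pi_za}\zeta-\lambda^2\|\Pi_za\|^2/2}\Big].
\]
Let $\E_0$ denote expectation over $(\zeta,Z)$ when $x=\zeta$. Divide by $P_0(z)$ and apply Jensen's inequality under the conditional law of $\zeta$ given $Z=z$. With $w_i=\lambda X_i\Pi_z^\perp a$, this yields
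\[
\log\frac{P_a(z)}{P_0(z)}\ge\E_0\Big[\lambda\ip{\Pi_za}\zeta-\frac{\lambda^2}2\|\Pi_za\|^2+\sum_i\big(\psi_i(X_i\zeta+w_i)-\psi_i(X_i\zeta)\big)\ \Big|\ Z=z\Big].
\]

\textbf{Part 3: Averaging over the arm.} For fixed $z$ and $\zeta$, average over $a$, which has mean zero and covariance $I/d$. The covariance of $w_i$ is $\Gamma_i=(\lambda^2/d)X_i\Pi_z^\perp X_i^\top$. It satisfies $\|\Gamma_i\|_{\rm op}\le\sqrt b/d$ and $\tr\Gamma_i\le d^{-\epsilon}$, so $(\tr\Gamma_i)^p\le d^{-2}$. Moreover,
\begin{equation}\label{eq:chi}
\E_0\,\chi_i(X_i\zeta)^{2p}\le2\sup_{0<f\le1}f\,(1-\log f)^p\le C_p,
\end{equation}
because, given $\zeta$ and the earlier bits, $Z_i$ takes at most two values, and $e^{\psi_i(X_i\zeta)}$ is the probability of the value taken. Lemma~\ref{lem:taylor} now gives
\begin{equation}\label{eq:second}
\E_a\,\mathrm{KL}(P_0\|P_a)\le\frac{(\lambda^2+C_p)\,m\sqrt b}{d}-\frac{\lambda^2}{2d}\,\E_0\tr\big(\Pi_Z^\perp\nabla^2\log p_Z(\zeta)\big).
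\end{equation}

\textbf{Part 4: The second-order term.} We use
\[
-\tr(\Pi_z^\perp\nabla^2\log p_z)=\|\Pi_z^\perp\nabla\log p_z\|^2-\tr(\Pi_z^\perp\nabla^2p_z)/p_z.
\]
For the first term, $\Pi_Z^\perp\nabla\log p_Z(\zeta)=\Pi_Z^\perp\sum_iD_i$, where $D_i=\Pi_i^\perp X_i^\top\nabla\psi_i(X_i\zeta)$. Given $\zeta$ and the earlier bits, the matrix $\Pi_i^\perp X_i^\top$ is fixed, and the score $\nabla\psi_i(X_i\zeta)$ has mean zero. So the $D_i$ are martingale differences. By Lemma~\ref{lem:deriv} and \eqref{eq:chi},
\[
\E_0\|\Pi_Z^\perp\nabla\log p_Z(\zeta)\|^2\le\sum_i\E_0\|D_i\|^2\le C_p\,m\tau\le C_p\,m\sqrt b.
\]
For the second term, $p_z$ and its derivatives are bounded, so we may integrate by parts for each fixed $z$. Using also $\E\|\zeta\|^2=d$, we get
\[
-\sum_z\E_\zeta\tr\big(\Pi_z^\perp\nabla^2p_z(\zeta)\big)
=-\E_0\big[\|\Pi_Z^\perp\zeta\|^2-\rank\Pi_Z^\perp\big]
=\E_0\big[\|\Pi_Z\zeta\|^2-\rank\Pi_Z\big].
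\]
There are at most $2^m$ transcripts, and $\E e^{\|\Pi_z\zeta\|^2/4}\le2^{m\sqrt b/2}$ for each. The last expression is therefore at most
\[
\E\max_z\|\Pi_z\zeta\|^2\le4\log\big(2^m2^{m\sqrt b/2}\big)\le5m\sqrt b.
\]
Substituting both bounds into \eqref{eq:second} proves \eqref{eq:kl}.

\textbf{Part 5: Conclusion.} Take $m=\lfloor c'_\epsilon d/(\sqrt b\log d)\rfloor$, with $c'_\epsilon$ small enough that \eqref{eq:kl} is at most $1/8$. For large $d$ we have $m\ge1$. For $t\le mB$, the arm $A_t$ is a function of the transcript, so Pinsker's and Jensen's inequalities give $\P(A_t=a)\le1/|\cA|+1/4$. Thus, with probability at least $1/2$, the parameter is valid and pull $t$ has gap at least $\Delta/8$. It follows that $\fR\ge\Delta\min\{T,mB\}/16$. Since $\Delta B/\sqrt b=\sqrt B$, this is the claimed bound. \qed

\section{Proof of Theorem~\ref{thm:upper}}

We may assume $T\ge2$. Let $\sigma=B^{-1/2}$, so that $1/T\le\sigma\le1$.

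\textbf{Localization.} By Chebyshev's inequality, a threshold at distance at least $2\sigma$ from $\mu_a$ is compared correctly with probability at least $3/4$. With $O(\log T)$ votes per comparison, all such comparisons in one search are correct, except with probability $T^{-5}$. In that case $\mu_a$ stays within $2\sigma$ of the current interval, and $|c_a-\mu_a|\le2\sigma+1/T\le3\sigma$. A search takes $O(\log^2T)$ batches.

\textbf{Refinement.} Condition on a history, up to the end of step (2), in which the localizations of the current epoch succeeded. For a fixed arm $a$, we have $\|X/T\|_2\le\sigma+3\sigma+1/T\le5\sigma$. Summing over $j$ and $s$ gives
\[
\E[W\mid X]=\frac{\operatorname{sign}(X)\min\{|X|,T^2\}}T,\qquad
\E[W^2\mid X]\le\frac{2H}{T^2}\sum_{j\le|X|}j\le\frac{2HX^2}{T^2}.
\]
Hence $\E W^2\le50H/B$. Since $(|X|-T^2)_+\le X^2/(4T^2)$, we also have
\[
|\E W-(\mu_a-c_a)|\le\frac1T+\frac{25\sigma^2}{4T}\le\frac8T.
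\]
For every active $b$, we have $\mu_b=b^\top G^{-1}\sum_a\pi(a)\mu_aa$ and $\sum_a\pi(a)(b^\top G^{-1}a)^2=b^\top G^{-1}b\le2d$. Therefore
\[
|\E U_b-\mu_b|\le8\sqrt{2d}/T,\qquad\operatorname{Var}(U_b)\le100dH/B.
\]
By Chebyshev's inequality, each block average is within $2^{-h}$ of $\E U_b$ with probability at least $3/4$. By Hoeffding's inequality, $|\hat\mu_b-\mu_b|\le w_h$ except with probability $e^{-k/8}\le1/(NT^3)$.

\textbf{Regret.} At most $T$ searches and $T$ epochs are begun. So all completed steps succeed except with probability $2/T^2$, and failures add $O(1)$ to the expected regret. On success, an optimal arm is never discarded, and the arms that survive epoch $h$ have gap at most $4w_h$. Every arm pulled in epoch $h$, including $h=1$, thus has gap at most $8\cdot2^{-h}+32\sqrt{2d}/T$.

The number $T_h$ of pulls made in epoch $h$ is at most $T$, and at most $\widetilde O(dB)+kB+400dHk4^h$. Hence
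\[
2^{-h}T_h\le\widetilde O(dB)+kB+20\sqrt{dHkT}.
\]
Completing epoch $h$ takes at least $4^h$ pulls, so there are $O(\log T)$ epochs. Summing over them, and using $k=O(L+\log T)$ and $L\le d$, gives $\E[R_T]=\widetilde O(dB+\sqrt{dTL})$. \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The upper bounds in (a) and (b) follow from Theorem~\ref{thm:upper} and $R_T\le2T$. In view of \eqref{eq:oldlb}, the lower bounds only require $\widetilde\Omega(\min\{T,dB\})$. For (a) this is Theorem~\ref{thm:vc}. For (b) it is Theorem~\ref{thm:all} when $L\ge C\Lambda^2$. When $L<C\Lambda^2$, we have $\min\{T,dB\}\le\sqrt{dBT}\le C\Lambda^2\sqrt{dT}$, so \eqref{eq:oldlb} suffices.

In (c), the upper bound and the lower bound $\Omega(B)$ come from \eqref{eq:known}. The condition on $T$ gives $T\min\{1,\sqrt{d/B}\}\le2d\sqrt B$. Theorem~\ref{thm:poly} then gives $\fR=\widetilde\Omega\big(d^{-\epsilon}T\min\{1,\sqrt{d/B}\}\big)$.
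\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
For $B=\lfloor d^{0.9}\rfloor$, use Theorem~\ref{thm:poly} with $\epsilon=0.1$, together with $R_T\le2T$. For $B=\lfloor d^{1.3}\rfloor$, both $B$ and $T\sqrt{d/B}$ have order $d^{1.3}$, and the two bounds in \eqref{eq:known} match.
\end{proof}

\end{document}
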